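\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ak}{\mathcal{A}_{k\text{-sparse}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\topk}{\mathrm{top}_k}
\newcommand{\iprod}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\pE}{\tilde{\mathbf{E}}}

\title{List-Decodable Sparse Mean Estimation\\ via Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable sparse mean estimation, an $\alpha$-fraction of $m$ points in $\R^n$
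come from a distribution with a $k$-sparse mean, and the rest are adversarial.
Diakonikolas, Kane, Karmalkar, Pensia, and Pittas showed that, for light-tailed inliers
with certifiably bounded $t$-th moments in sparse directions, error $\alpha^{-O(1/t)}$
is achievable from $(tk\log n)^{O(t)}/\alpha$ samples in time $\poly(mn^t)$.
We give a short, self-contained proof of their theorem through a different algorithm.
Among the distance functions defined by pseudoexpectations over sparse directions,
we look for one that makes the product of all pairwise distances large.
We then average the nearest neighbors of a random data point.
The error bound follows from the optimality condition for the product,
the triangle inequality, and Jensen's inequality.
No filtering or graph-based rounding is needed.
The argument also improves the error from $O(\alpha^{-6/t})$ to $O(\alpha^{-2/t})$,
and the algorithm does not need to know the moment bound.
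\end{abstract}

\section{Introduction}

Algorithmic robust statistics seeks efficient estimators that remain accurate in high
dimensions when part of the data is adversarial. Once the outliers are in the majority,
they can imitate the inliers at several distant locations, and no single estimate can be
trusted. The list-decodable model~\cite{BBV08,CSV17} therefore asks for a few estimates,
one of which is accurate.

\begin{definition}[List-Decodable Mean Estimation]\label{def:model}
Let $0<\alpha<1/2$ and let $D$ be a distribution on $\R^n$ with mean $\mu$.
A \emph{$(1-\alpha)$-corrupted set of $m$ samples} from $D$ consists of
$\lfloor\alpha m\rfloor$ independent draws from $D$, the \emph{inliers}, mixed with
$m-\lfloor\alpha m\rfloor$ \emph{outliers}, which may depend on the inliers in any way.
From such a set, one must compute a short list that contains a vector close to $\mu$.
\end{definition}

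We are interested in the case where $\mu$ is \emph{$k$-sparse}, meaning that at most $k$
of its coordinates are nonzero. One then wants a sample size that is only polylogarithmic
in $n$. Diakonikolas, Kane, Karmalkar, Pensia, and Pittas~\cite{DKKPP-list} achieved this
efficiently with their difference-of-pairs filter. The purpose of this paper is to give
a simpler proof of their main theorem.

\subsection{Related Work}

For dense means, Charikar, Steinhardt, and Valiant~\cite{CSV17} obtained error
$\tilde O(\alpha^{-1/2})$ under a covariance bound. The best possible error is
$\Theta(\alpha^{-1/t})$ under a $t$-th moment bound and $\Theta(\sqrt{\log(1/\alpha)})$
for spherical Gaussians~\cite{DKS18}. When the moment bound has a sum-of-squares (SoS)
proof, the algorithms of~\cite{KS17,RY20} attain error $\alpha^{-O(1/t)}$.
Recently, Chen, Sridharan, and Steurer~\cite[Section~11.4]{CSS26} gave a simple SoS
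decoder with optimal error. That result is for the dense problem and takes time
$(mn)^{O(t)}$, whereas the theorem proved here requires the exponent of $m$ to be
independent of $t$. For clustering and moment estimation, Steurer and Tiegel~\cite{ST21}
obtained running times of the latter kind by reducing the degree of SoS proofs.

For sparse means, Zeng and Shen~\cite{ZS22} treated Gaussian inliers. The theorem
of~\cite{DKKPP-list} covers light-tailed distributions whose moments are certifiably
bounded in sparse directions, a notion introduced in~\cite{DKKPP-sos} for a minority of
outliers. It was later applied to all subgaussian distributions~\cite{DHPT24}.
The paper~\cite{DKKPP-list} also contains statistical query lower bounds, which we do
not revisit.

\subsection{Our Results}

We say that $D$ has \emph{subexponential coordinates} if, for a universal constant $c$,
$\E_{X\sim D}[|\iprod{e_j,X-\mu}|^r]\le (cr)^r$ for every standard basis vector $e_j$
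and every integer $r\ge1$.

\begin{theorem}[List-Decodable Sparse Mean Estimation]\label{thm:main}
Let $t\ge2$ be even and $d=O(t)$. Assume that a distribution $D$ on $\R^n$ has a
$k$-sparse mean $\mu$, subexponential coordinates, and $(M,t,d)$-certifiably bounded
moments in $k$-sparse directions (Definition~\ref{def:cert}). For a sufficiently large
constant $C$, let
\[
  m\ \ge\ (Ck\log^2 n)^t\,(\log n)\,\max(1,M^{-2})/\alpha .
\]
On a $(1-\alpha)$-corrupted set of $m$ samples from $D$, Algorithm~\ref{alg:main} takes
time $\poly(mn^t)$. With probability at least $0.97$ over the inliers, for every choice
of outliers, its output $\hat\mu$ satisfies
\[
  \|\hat\mu-\mu\|_2\ \le\ 15\,(3072\,M/\alpha^2)^{1/t}\ =\ O\big(M^{1/t}\alpha^{-2/t}\big)
\]
with probability at least $\alpha/8$ over the algorithm's randomness.
\end{theorem}

The required sample size is at most $(tk\log n)^{O(t)}\max(1,M^{-2})/\alpha$, so
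Theorem~\ref{thm:main} implies \cite[Theorem~1.2]{DKKPP-list} in full. It is slightly
stronger. The proof in~\cite{DKKPP-list} gives $\alpha^{-6/t}$ in place of
$\alpha^{-2/t}$, takes $t$ to be a power of two, and supplies $M$ to the algorithm.
We do not reach the optimal rate $\alpha^{-1/t}$.

Making $\lceil 40/\alpha\rceil$ independent runs on the same data gives a list that
contains an accurate estimate with probability at least $0.96$. For
$D=\mathcal N(\mu,I)$, the $t$-th moment along $v$ is the polynomial
$(t-1)!!\,\|v\|_2^t$, so we may take $M=t^{t/2}$. The choice
$t=2\lceil\log(1/\alpha)\rceil$ then recovers the error $O(\sqrt{\log(1/\alpha)})$
of~\cite{DKKPP-list} with quasi-polynomial time and sample size.

\subsection{Overview of Techniques}

\paragraph{Prior Work}
The proof in~\cite{DKKPP-list} has two stages. The first randomly deletes pairwise
differences of data points until the survivors have certifiably bounded moments.
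A submartingale argument shows that many inlier pairs remain. The surviving pairs form a
graph, and a clique in it that contains many inliers has an accurate mean. Such a clique
need not exist, so the second stage creates one. It passes twice to a graph of pairs with
many common neighbors, transfers the moment bound each time, shows that a random
neighborhood becomes dense, and prunes that neighborhood.

\paragraph{Nearest Neighbors in a Balanced Distance}
The second stage is needed because an arbitrary graph obeys no triangle inequality.
We avoid it by computing a distance function in place of a graph. A pseudoexpectation
$\pE$ over $k$-sparse unit vectors $v$ defines a polynomial $p(y)=\pE[\iprod{v,y}^t]$.
These polynomials form a convex set $\cP$. Each of them satisfies a triangle inequality
up to a factor $2^{t-1}$. Moreover, under \emph{every} $p\in\cP$, a constant fraction of
the inliers $x$ have $p(x-\mu)=O(M)$. We can therefore choose $p$ freely, without keeping
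track of any damage to the inliers.

Let $T$ be the multiset of nonzero differences of data points, and suppose that $p$
maximizes $\prod_{y\in T}p(y)$ over $\cP$. For a $k$-sparse unit vector $u$, the
polynomial $\iprod{u,\cdot}^t$ lies in $\cP$. The derivative of $\sum_{y\in T}\log p(y)$
toward it cannot be positive, which says that
\[
  \sum_{y\in T}\frac{\iprod{u,y}^t}{p(y)}\ \le\ |T| .
\]
Thus the pairs that are close under the single function $p$ have bounded moments in all
sparse directions. By Jensen's inequality, two large sets that are close under $p$ have
close means. We apply this to a set of inliers and to the nearest neighbors of one of
them, and the theorem follows.

Pairwise differences, the random starting point, and Jensen's inequality over pairs all
come from~\cite{DKKPP-list}. The bound on coefficients in Lemma~\ref{lem:basic}, and its
use with entrywise concentration in Lemma~\ref{lem:sample}, come from~\cite{DKKPP-sos};
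we reprove what we need. The optimality condition for a product is classical. It appears
in Nash bargaining~\cite{Nas50}, log-optimal investment~\cite{BC80}, and proportional
fairness~\cite{Kel97}, and similar normalizations underlie Tyler's
estimator~\cite{Tyl87} and Forster's transform~\cite{For02}. We enforce it approximately
by Frank--Wolfe steps~\cite{FW56}. To our knowledge, its use in place of filtering and
rounding for list decoding is new.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Basic Notation}
Throughout, $n\ge2$, $1\le k\le n$, and $t\ge2$ is even. Logarithms are natural unless a
base is shown. For $y\in\R^n$ and a tuple $I=(i_1,\dots,i_t)\in[n]^t$, we write
$y_I=y_{i_1}\cdots y_{i_t}$. The data points are $x_1,\dots,x_m$, and
$\mu_A=|A|^{-1}\sum_{i\in A}x_i$ for nonempty $A\subseteq[m]$.

\paragraph{Sparse Directions}
Let $\|w\|_{2,k}$ be the largest value of $\iprod{u,w}$ over $k$-sparse unit vectors $u$.
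Equivalently, it is the largest Euclidean norm of a restriction $w|_A$ with $|A|\le k$.
Let $\topk(w)$ keep $k$ coordinates of $w$ of largest magnitude and set the others to
zero. The following fact is standard; see~\cite{DKKPP-sos}.

\begin{fact}\label{fact:top}
If $\mu$ is $k$-sparse, then $\|\topk(w)-\mu\|_2\le3\|w-\mu\|_{2,k}$ for all $w\in\R^n$.
\end{fact}
\begin{proof}
Let $r=\|w-\mu\|_{2,k}$, let $A$ be the set of kept coordinates, and let $A'$ be a
$k$-set containing the support of $\mu$. Since $|A'\setminus A|=|A\setminus A'|$ and
$\mu$ vanishes outside $A'$, we have
$\|w|_{A'\setminus A}\|_2\le\|w|_{A\setminus A'}\|_2\le r$. Hence
$\|\mu|_{A'\setminus A}\|_2\le2r$, and
$\|\topk(w)-\mu\|_2\le\|(w-\mu)|_A\|_2+\|\mu|_{A'\setminus A}\|_2\le3r$.
\end{proof}

\subsection{SoS Preliminaries}

See~\cite{BS16} for background. The only system of equations that we use is the following
one from~\cite{DKKPP-sos}, in variables $v_1,\dots,v_n,z_1,\dots,z_n$:
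\[
  \ak=\Big\{\,z_i^2=z_i\ \text{ and }\ v_iz_i=v_i\ \text{ for } i\in[n],\qquad
  \sum_i z_i=k,\qquad \sum_i v_i^2=1\,\Big\}.
\]
Every $k$-sparse unit vector $v$ extends to a solution: let $z$ be the indicator of a
$k$-set containing its support.

\begin{definition}[SoS Proofs and Pseudoexpectations]
A \emph{degree-$d$ consequence} of $\ak$ is a sum of products $g\cdot(a-b)$, each of
degree at most $d$, where $g$ is a polynomial and $a=b$ is an equation of $\ak$.
A \emph{degree-$d$ SoS proof} of $f\ge0$ writes $f$ as such a consequence plus a sum of
squares of polynomials of degree at most $d/2$.
A \emph{degree-$d$ pseudoexpectation} (satisfying $\ak$) is a linear functional $\pE$ on
polynomials of degree at most $d$ that has $\pE[1]=1$, is nonnegative on squares, and
vanishes on degree-$d$ consequences.
\end{definition}

In particular, $\pE[f]\ge0$ whenever $f\ge0$ has a degree-$d$ SoS proof.
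Pseudoexpectations form a convex set, and evaluation at a solution of $\ak$ is one of
them. A proof remains valid when $d$ grows, so we assume that $d$ is even and
$2t\le d=O(t)$. Our one algorithmic tool is semidefinite programming, in the following
form.

\begin{fact}[The SoS Algorithm~\cite{GLS88,Las01}]\label{fact:sos}
Given a polynomial $f(v)$ of degree at most $d$, one can compute in time $\poly(n^d)$ a
degree-$d$ pseudoexpectation with $\pE[f]\ge f(u)-1$ for all $k$-sparse unit vectors $u$.
\end{fact}

As usual, running times suppress a polynomial dependence on the bit length of the input
numbers. Appendix~\ref{app:bits} deals with numerical precision.

\subsection{Certifiably Bounded Moments in \texorpdfstring{$k$}{k}-Sparse Directions}

\begin{definition}[\cite{DKKPP-sos,DKKPP-list}]\label{def:cert}
Let $M>0$. A distribution $D$ with mean $\mu$ has \emph{$(M,t,d)$-certifiably bounded
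moments in $k$-sparse directions} if $M-\E_{X\sim D}[\iprod{v,X-\mu}^t]\ge0$ has a
degree-$d$ SoS proof from $\ak$.
\end{definition}

Let $\cP$ be the set of all polynomials $p(y)=\pE[\iprod{v,y}^t]$ on $\R^n$, where $\pE$
ranges over degree-$d$ pseudoexpectations. The next lemma lists all that we need to know
about $\cP$.

\begin{lemma}[Properties of $\cP$]\label{lem:basic}
The set $\cP$ is convex and contains $\iprod{u,\cdot}^t$ for every $k$-sparse unit vector
$u$. Every $p\in\cP$ is nonnegative and satisfies the following.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $p(x-x')\le2^{t-1}\big(p(x-w)+p(x'-w)\big)$ for all $x,x',w\in\R^n$.
\item $p(y)=\sum_{I\in[n]^t}c_Iy_I$ for coefficients with $\sum_I|c_I|\le k^{t/2}$.
\item $\E_{X\sim D}[p(X-\mu)]\le M$ if $D$ satisfies Definition~\ref{def:cert}.
\end{enumerate}
\end{lemma}
\begin{proof}
The first sentence holds because pseudoexpectations form a convex set that contains the
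evaluations at solutions. Nonnegativity holds because $\iprod{v,y}^t$ is a square.

For (a), the binary form $2^{t-1}(a^t+b^t)-(a-b)^t$ is nonnegative by convexity. Like
every nonnegative binary form, it is a sum of squares of forms. Substitute
$a=\iprod{v,x-w}$ and $b=\iprod{v,x'-w}$, and apply $\pE$.

For (b), take $c_I=\pE[v_I]$. Since $d\ge2t$, the equations $v_iz_i=v_i$ give
$c_I=\pE[v_Iz_I]$. Apply the Cauchy--Schwarz inequality, first to the positive
semidefinite form $(f,g)\mapsto\pE[fg]$ and then to the sum over $I$:
\[
  \Big(\sum_I|c_I|\Big)^2\le\sum_I\pE[v_I^2]\cdot\sum_I\pE[z_I^2]
  =\pE\Big[\Big(\sum_iv_i^2\Big)^t\Big]\cdot\pE\Big[\Big(\sum_iz_i^2\Big)^t\Big]=k^t .
\]

For (c), apply $\pE$ to the SoS proof in Definition~\ref{def:cert}.
\end{proof}

We now pass from $D$ to a sample. It is enough to control half of the sample points, so
we can discard those with a large coordinate and use Hoeffding's inequality.

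\begin{lemma}[Sampling]\label{lem:sample}
Let $D$ be as in Theorem~\ref{thm:main}, and let $X_1,\dots,X_{4h}$ be independent draws
from $D$, where $h\ge(C_0k\log^2n)^t(\log n)/M^2$ for a sufficiently large constant $C_0$.
With probability at least $0.97$, there is a set $G\subseteq[4h]$ with $|G|\ge2h$ such that
\[
  \sum_{i\in G}p(X_i-\mu)\le8Mh\qquad\text{for all }p\in\cP .
\]
\end{lemma}
\begin{proof}
Put $r=\lceil\log(100n)\rceil$, $L=ecr$, and $G=\{i:\|X_i-\mu\|_\infty\le L\}$.
Markov's inequality for the $r$-th moment of each coordinate gives
$\Pr[i\notin G]\le ne^{-r}\le0.01$. By Markov's inequality again, $|G|\ge2h$ with
probability at least $0.98$.

Let $Z_i=X_i-\mu$ if $i\in G$, and let $Z_i=0$ otherwise. The $Z_i$ are i.i.d., and
$|(Z_i)_I|\le L^t$ for all $I\in[n]^t$. By Hoeffding's inequality and a union bound,
\[
  \Big|\frac1{4h}\sum_{i=1}^{4h}(Z_i)_I-\E[(Z_1)_I]\Big|\le\frac{M}{k^{t/2}}
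  \qquad\text{for all }I\in[n]^t,
\]
except with probability $2n^t\exp\big(-2hM^2/(kL^2)^t\big)\le0.01$. On this event,
Lemma~\ref{lem:basic}(b) gives, for every $p\in\cP$,
\[
  \frac1{4h}\sum_{i\in G}p(X_i-\mu)=\frac1{4h}\sum_{i=1}^{4h}p(Z_i)\le\E[p(Z_1)]+M\le2M .
\]
The last step uses $p(Z_1)\le p(X_1-\mu)$ and Lemma~\ref{lem:basic}(c).
\end{proof}

\section{Main Result: Proof of Theorem~\ref{thm:main}}

Let $T$ be the multiset of differences $x_j-x_i$, with one entry for each ordered pair
$(i,j)$ such that $x_i\ne x_j$. Put $N=|T|\le m^2$. We first choose a distance function
from $\cP$, and then show that nearest neighbors under it have an accurate mean. Both
steps are deterministic.

\subsection{Finding a Balanced Distance}

\begin{definition}[Balanced Distance]
We call $p\in\cP$ \emph{balanced} if it is positive on $T$ and
\[
  \sum_{y\in T}\frac{\iprod{u,y}^t}{p(y)}\le6N
  \qquad\text{for every $k$-sparse unit vector }u .
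\]
\end{definition}

\begin{algorithm}[H]
\caption{Computing a balanced distance}\label{alg:balance}
\begin{algorithmic}[1]
\Function{Balance}{$T,k,t,d$}
  \State $p\gets p_0$, where $p_0(y)=\frac1n\sum_{j=1}^n\iprod{e_j,y}^t$.
  \Loop
    \State Apply Fact~\ref{fact:sos} to $f(v)=\sum_{y\in T}\iprod{v,y}^t/p(y)$,
           and let $q(y)=\pE[\iprod{v,y}^t]$.
    \State \textbf{if} $\sum_{y\in T}q(y)/p(y)\le5N$ \textbf{then return} $p$.
    \State $p\gets(Np+q)/(N+1)$.
  \EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Every Dataset Has a Balanced Distance]\label{lem:balance}
Algorithm~\ref{alg:balance} returns a balanced $p\in\cP$ in time $\poly(mn^d)$.
\end{lemma}
\begin{proof}
The case $N=0$ is trivial, so let $N\ge1$. By Lemma~\ref{lem:basic}, every iterate lies in
$\cP$ and is positive on $T$. When the algorithm stops, every $k$-sparse unit vector $u$
has $f(u)\le\pE[f]+1\le5N+1\le6N$, so $p$ is balanced.

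Each update multiplies $\prod_{y\in T}p(y)$ by
\[
  \Big(\frac{N}{N+1}\Big)^{N}\prod_{y\in T}\Big(1+\frac{q(y)}{Np(y)}\Big)
  \ \ge\ \frac1e\Big(1+\frac1N\sum_{y\in T}\frac{q(y)}{p(y)}\Big)\ >\ \frac6e\ >\ 2 .
\]
On the other hand, Lemma~\ref{lem:basic}(b) gives
$p(y)\le k^{t/2}\|y\|_\infty^t\le nk^{t/2}p_0(y)$ for all $p\in\cP$. Hence there are at
most $N\log_2(nk^{t/2})$ updates, each taking time $\poly(mn^d)$.
\end{proof}

\subsection{Averaging the Nearest Neighbors}

Fix a balanced $p$ and an integer $1\le h\le m$. For $a\in[m]$, let $B_a$ consist of the
$h$ indices $j\in[m]$ with the smallest values of $p(x_j-x_a)$, with ties broken
arbitrarily.

\begin{lemma}[Nearest Neighbors Have an Accurate Mean]\label{lem:nn}
Let $R>0$ and $\mu\in\R^n$. Suppose that some $G\subseteq[m]$ with $|G|\ge2h$ satisfies
$\sum_{i\in G}q(x_i-\mu)\le Rh$ for all $q\in\cP$. Then at least $h$ indices $a$ satisfy
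\[
  \|\mu_{B_a}-\mu\|_{2,k}\le5\,(6Rm^2/h^2)^{1/t}.
\]
\end{lemma}
\begin{proof}
By the hypothesis with $q=p$, at most $h$ indices $i\in G$ have $p(x_i-\mu)>R$. So there
is a set $H\subseteq G$ of size $h$ with $p(x_i-\mu)\le R$ for all $i\in H$. We prove the
bound for every $a\in H$.

Lemma~\ref{lem:basic}(a) with $w=\mu$ gives $p(x_i-x_a)\le2^tR$ for all $h$ indices
$i\in H$. The $h$ nearest neighbors of $x_a$ must then obey the same bound:
$p(x_j-x_a)\le2^tR$ for all $j\in B_a$. Now Lemma~\ref{lem:basic}(a) with $w=x_a$ gives
\[
  p(x_j-x_i)\le4^tR\qquad\text{for all }i\in H,\ j\in B_a .
\]
Let $u$ be a $k$-sparse unit vector. We use, in order, Jensen's inequality, the last
display, and the balance of $p$ (pairs with $x_i=x_j$ contribute zero):
\[
  \iprod{u,\mu_{B_a}-\mu_H}^t
  \ \le\ \frac1{h^2}\sum_{i\in H,\ j\in B_a}\iprod{u,x_j-x_i}^t
  \ \le\ \frac{4^tR}{h^2}\sum_{y\in T}\frac{\iprod{u,y}^t}{p(y)}
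  \ \le\ 4^t\cdot\frac{6Rm^2}{h^2}.
\]
Jensen's inequality and the hypothesis with $q=\iprod{u,\cdot}^t$ also give
\[
  \iprod{u,\mu_H-\mu}^t\ \le\ \frac1h\sum_{i\in H}\iprod{u,x_i-\mu}^t\ \le\ R
  \ \le\ \frac{6Rm^2}{h^2}.
\]
Taking $t$-th roots and adding the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{algorithm}[H]
\caption{List decoding a sparse mean by nearest neighbors}\label{alg:main}
\begin{algorithmic}[1]
\Function{Neighbor-Mean}{$x_1,\dots,x_m,\alpha,k,t,d$}
  \State $p\gets\textsc{Balance}(T,k,t,d)$, where $T$ is the multiset of nonzero
         differences $x_j-x_i$.
  \State Draw $a$ uniformly from $[m]$.
  \State Let $B_a$ be the $h=\lfloor\alpha m/4\rfloor$ indices $j$ with the smallest
         $p(x_j-x_a)$.
  \State \Return $\hat\mu=\topk(\mu_{B_a})$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}
Since $d=O(t)$, Lemma~\ref{lem:balance} shows that Algorithm~\ref{alg:main} takes time
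$\poly(mn^t)$ and that $p$ is balanced.

For large enough $C$ we have $\alpha m\ge4$, so $h\ge\alpha m/8$, and $h$ meets the
requirement of Lemma~\ref{lem:sample}. Apply that lemma to the first
$4h\le\lfloor\alpha m\rfloor$ inliers drawn. With probability at least $0.97$, the
hypothesis of Lemma~\ref{lem:nn} holds with $R=8M$. This event depends only on the
inliers. It covers all of $\cP$ at once, so the dependence of $p$ on the data is harmless.

On this event, whatever the outliers are, the random index $a$ satisfies the conclusion of
Lemma~\ref{lem:nn} with probability at least $h/m\ge\alpha/8$. For such an $a$,
Fact~\ref{fact:top} gives
\[
  \|\hat\mu-\mu\|_2\ \le\ 3\|\mu_{B_a}-\mu\|_{2,k}
  \ \le\ 15\,(48Mm^2/h^2)^{1/t}\ \le\ 15\,(3072\,M/\alpha^2)^{1/t}.\qedhere
\]
\end{proof}

\appendix

\section{Omitted Background: Numerical Precision}\label{app:bits}

It is customary, as in~\cite{DKKPP-list}, to treat the output of the SoS algorithm as an
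exact pseudoexpectation. A reader who accepts this convention can skip this appendix.
We justify it for $\ak$ by an argument in the spirit of~\cite{RW17}.

We use the following form of the ellipsoid method~\cite{GLS88}; see also~\cite{dKV16}.
Suppose that the feasible set of a rational semidefinite program contains a ball of
radius $\rho$ about a given rational point, within the affine space of its linear
constraints, and lies in the concentric ball of radius $\rho'$. Then an exactly feasible
rational point with value within $1/2$ of the optimum can be found in time polynomial in
the bit lengths of the program, the point, $\rho$, and $\rho'$.

\paragraph{Exact Feasibility in Fact~\ref{fact:sos}}
Let $U$ be the following distribution on solutions of $\ak$: $z$ indicates a uniformly
random $k$-set, and $v$ is uniform on the unit sphere of those coordinates. The support of
$U$ is the whole solution set, and its moments of degree at most $2d$ are explicit
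rationals with $\poly(d\log n)$ bits. Let $W$ be the space of polynomials of degree at
most $d$ that vanish on all solutions. It is the kernel of the form
$(f,g)\mapsto\E_U[fg]$, so Gaussian elimination computes it.

We optimize over the functionals $\pE$ that vanish on $W$, have $\pE[1]=1$, and are
nonnegative on squares. These are pseudoexpectations, and they include all evaluations at
solutions. Nonnegativity on squares is a semidefinite constraint on the polynomials of
degree at most $d/2$, taken modulo $W$. On that quotient, $\E_U$ gives a positive definite
rational matrix of bit length $n^{O(d)}$, whose least eigenvalue is therefore at least
$2^{-n^{O(d)}}$. This gives an inner ball of radius $2^{-n^{O(d)}}$ about $\E_U$.

For the outer ball, note that $1-v_i^2=\sum_{j\ne i}v_j^2$ and $1-z_i^2=(1-z_i)^2$ up to
degree-$2$ consequences. By induction on the degree, $\pE[g^2]\le1$ for every monomial $g$
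of degree at most $d/2$. By Cauchy--Schwarz, $|\pE[g]|\le1$ for every monomial of degree
at most $d$. This bound also lets us round the coefficients of $f$, with total error at
most $1/4$, before solving the program. The overall loss is at most $1$, as
Fact~\ref{fact:sos} requires. The output has bit length polynomial in $n^d$ and
$\log(2+\Lambda)$, where $\Lambda$ is the largest magnitude of a coefficient of $f$.

\paragraph{Size of the Iterates in Algorithm~\ref{alg:balance}}
Put $K=nk^{t/2}$. There are at most $N\log_2K$ updates, and each keeps a fraction
$N/(N+1)\ge e^{-1/N}$ of the current $p$. Thus
$p(y)\ge K^{-2}p_0(y)\ge\|y\|_\infty^t/(nK^2)$ throughout, and so $\Lambda\le t!\,NnK^2$
in every call. All the polynomials $q$ therefore obey one polynomial bound on their bit
length. Each iterate combines $p_0$ with polynomially many of them, using weights of
polynomial bit length, so it has polynomial bit length as well.

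\end{document}
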